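# Least-General Generalization of Temporal Event Definitions Is Doubly Exponential and coNEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case size of least-general generalizations (LGGs) in AMA, the temporal event-description language of Fern, Givan, and Siskind, and the complexity of recognizing them. First, we prove their conjecture that the smallest LGG of two AMA formulas can be doubly exponential. This happens over a fixed set of propositions, when one input is a fixed timeline and the other is a conjunction of two timelines. We then show that, for inputs of size $n$ with at most $k$ timelines each, $2\le k\le n$, the worst-case size is $2^{k^{\Theta(n)}}$. Next, we prove that recognizing an LGG, previously placed between coNP and coNEXP, is coNEXP-complete. It follows unconditionally that no LGG algorithm runs in time polynomial in the size of its input and of the smallest correct output. Finally, we show that recognition is coNP-complete for syntactic LGGs and for sets of timelines.

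## 1. Introduction

Many events are naturally described by what holds first, what holds next, and what holds last. A block rests on a table and then hangs from a hand. Often several such descriptions apply at once, with nothing said about how their transitions line up. The language AMA of Fern, Givan, and Siskind (2002), cited below as FGS, formalizes these descriptions. A *timeline* is a sequence of conjunctions of propositions, and an AMA formula is a conjunction of timelines.

Learning in this language rests on one operation. Given two event definitions, the learner forms the most specific definition that covers both, their *least-general generalization* (LGG). FGS proved that it always exists and gave an algorithm that constructs it in doubly exponential time. Their lower bounds were considerably weaker. They showed that the smallest LGG can be singly exponential (Theorem 17) and conjectured that it can be doubly exponential (Conjecture 18). They also showed that recognizing an LGG is coNP-hard and belongs to coNEXP (Theorem 19).

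We close both gaps at their upper ends. Theorem 5 gives inputs of size $O(m)$, over 23 propositions, all of whose LGGs have at least $2^{2^m}-2$ timelines. Theorem 6 finds the order of the second exponent for every number of timelines. Theorem 9 shows that recognizing an LGG is coNEXP-complete. Theorems 5 and 9 use only three timelines in the two formulas being generalized. This is the fewest possible, since for two timelines the LGG is singly exponential and recognition is in coNP. Theorem 11 proves two coNP-completeness statements conjectured in Section 4.3 of FGS.

Section 2 describes the constructions informally, and Section 3 fixes definitions and lists the known results we use. Section 4 gives the construction on which both main lower bounds depend. Section 5 treats size and Section 6 treats recognition. We discuss related work in Section 7 and summarize in Section 8.

## 2. Overview

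A conjunction of timelines is equivalent to the disjunction of all the ways of aligning them. For example, the timelines $a;b;\mathbf{true}$ and $\mathbf{true};a;b$ can be aligned to give $a;b$, and they can be aligned to give $a;b;a;b$. With $m$ copies of this pattern, two timelines produce $2^m$ different strings, and a generalization must cover all of them.

This alone forces nothing, because either timeline is a short generalization of the conjunction. There are also many unintended alignments, in which the timelines drift apart. We deal with both difficulties through the *second* input. We examine only those generalizations that have a single proposition in each state, and we call them words. The second input forces every such word to start with a fixed prefix and to continue over a smaller alphabet. The prefix covers the unintended alignments and none of the intended ones. The rest of the word must then cover each intended alignment.

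For the size bound, the rest of the word has two halves, and each of the $2^m$ strings may be placed in either half. Different divisions turn out to need different timelines in the LGG. For the complexity bound, the intended alignments express the constraints of an exponentially large satisfiability problem. If no word meets them, the LGG collapses to a small formula that we can write down in advance.

## 3. AMA Formulas and Words

Results share a single numbering. The three lemmas are proved in Appendix A, and everything else is proved where it is stated. We write $[r]$ for $\{1,\dots,r\}$.

### 3.1 Syntax and Semantics

Let $P$ be a finite set of propositions. A *state* is a subset of $P$, read as a conjunction. Thus $\emptyset$ is the state **true**. We write $\top$ for the state $P$, which asserts every proposition, and $a$ for the state $\{a\}$. An *MA timeline*, or *timeline*, is a nonempty sequence $t_1;\dots;t_s$ of states. A *factor* of a timeline is a nonempty block of consecutive states. An *AMA formula* is a conjunction of a nonempty finite set of timelines. Its *size* counts its states and its occurrences of propositions.

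A model is a nonempty finite sequence of truth assignments. It satisfies $t_1;\dots;t_s$ if its positions are covered by nonempty intervals $J_1,\dots,J_s$ such that $t_j$ holds throughout $J_j$, and each $J_{j+1}$ begins at the last position of $J_j$ or immediately after it. We write $\Psi\le\Gamma$, and say that $\Gamma$ *subsumes* $\Psi$, if every model of $\Psi$ satisfies $\Gamma$. An LGG of a set of formulas is a formula that subsumes all of them and is subsumed by every other formula that does so.

We also write $\Psi\le_{\rm syn}\Gamma$ if each timeline of $\Gamma$ subsumes some timeline of $\Psi$. This implies $\Psi\le\Gamma$. A *syntactic LGG* is defined like an LGG, with $\le_{\rm syn}$ in place of $\le$.

### 3.2 Interdigitations

A *path* through a product of integer intervals is a sequence of tuples, called *cells*, leading from the least tuple to the greatest. Each step adds one to a nonempty set of coordinates. An *interdigitation* of a set $\Sigma$ of timelines is a path through the product of their index sets.

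Taking the union of the indexed states at each cell of an interdigitation gives a timeline. The set of timelines so obtained is $\mathrm{IS}(\Sigma)$. Taking intersections gives $\mathrm{IG}(\Sigma)$. We use the following results of FGS.

- **(F1)** $b_1;\dots;b_r\le t_1;\dots;t_s$ iff some path through $[r]\times[s]$ has $t_j\subseteq b_i$ at every cell $(i,j)$ (Proposition 2). We call this path a *witness*, and say that it *matches* $b_i$ with $t_j$ at these cells.
- **(F2)** $\Psi\le\Gamma$ iff every timeline of $\Gamma$ subsumes every member of $\mathrm{IS}(\Psi)$ (Proposition 7).
- **(F3)** The conjunction of $\mathrm{IG}(\bigcup_{\Psi\in\Sigma}\mathrm{IS}(\Psi))$ is an LGG of the set of formulas $\Sigma$ (Theorem 14).
- **(F4)** Deciding whether a formula is an LGG of two given formulas is in coNEXP (Theorem 19).
- **(F5)** A syntactic LGG of $\Psi_1,\dots,\Psi_j$ is obtained by conjoining all members of $\mathrm{IG}(\{\Phi_1,\dots,\Phi_j\})$, over all choices of timelines $\Phi_i\in\Psi_i$ (Theorem 25).

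### 3.3 Words

A *word* is a timeline of singleton states in which adjacent states differ. We write words without semicolons and call their propositions *letters*. A formula $\Psi$ *admits* a word $W$ if $\Psi\le W$. A *common word* of several formulas is a word that each of them admits. By definition, an LGG admits exactly the common words of its inputs.

If a timeline admits $W$, then by (F1) each letter of $W$ belongs to one of its states. Moreover, the first letter belongs to the first state and the last letter to the last state.

**Lemma 1.** *Let $B,B',\Phi,\Phi'$ be timelines.*

*(a) Repeating a state gives an equivalent timeline. If $B\le\Phi$ and $B'\le\Phi'$, then $B;B'\le\Phi;\Phi'$.*

*(b) $\top;B;\top\le\Phi$ iff some factor of $\Phi$ subsumes $B$.*

*(c) Suppose that the last state of $B$ is disjoint from the first state of $B'$, and that $\Phi$ has no empty state. Then $B;B'\le\Phi$ iff $\Phi=\Phi_1;\Phi_2$ with $B\le\Phi_1$ and $B'\le\Phi_2$.*

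*(d) A state $S$ admits exactly the words over $S$, and a word admits only itself. A timeline admits some word iff it has no empty state.*

A conjunction can admit a word that none of its timelines admits. The next lemma says that this cannot happen for a shortest admitted word.

**Lemma 2.** *If $W$ has minimum length among the words admitted by an AMA formula $\Gamma$, then some timeline of $\Gamma$ admits $W$.*

## 4. Encoding Many Timelines in One Conjunction

We first introduce a notation for exponentially large families of timelines. We then show that a small conjunction can impose all members of such a family on a word.

### 4.1 Schemes

**Definition 1 (Scheme).** *A scheme over a set $A$ of propositions has $k\ge2$ tracks and $m\ge1$ rounds. Track $i$ has positions $1,\dots,\ell_i$, where $\ell_i\ge2$. Certain pairs of positions on distinct tracks are declared to conflict. In round $r$, position $p$ of track $i$ has a content $c(r,i,p)\subseteq A$. The scheme also has a list of tests, each of which gives a set $I_i\subseteq[m]\times[\ell_i]$ for every track $i$.*

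**Definition 2 (Run).** *A route is a path through $[\ell_1]\times\dots\times[\ell_k]$ with no conflicting pair in any cell. A run $\rho$ is a sequence of $m$ routes. Its output $\mathrm{out}(\rho)$ lists the states $\bigcup_i c(r,i,p_i)$, for $r=1,\dots,m$ and for the successive cells $(p_1,\dots,p_k)$ of the $r$th route. The run passes a test if, for some $r$, some cell of the $r$th route has $(r,p_i)\in I_i$ for all $i$. It is valid if it passes every test.*

**Example 1 (Switches).** Take two tracks of length three, and let the conflicting pairs be $(2,2)$, $(1,3)$, and $(3,1)$. There are exactly two routes:
$$\text{route 0: }(1,1),(1,2),(2,3),(3,3),\qquad \text{route 1: }(1,1),(2,1),(3,2),(3,3).$$
A run is therefore a bit vector $x\in\{0,1\}^m$. Call a round a *switch* $(S,T)$ if its contents are $S,T,\emptyset$ on the first track and $\emptyset,S,T$ on the second. Up to repeated states, route 0 then outputs $S;T$ and route 1 outputs $S;T;S;T$. A switch $(S,S)$ outputs $S$ on either route.

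Any clause over distinct variables among $x_1,\dots,x_m$ is expressed by a test. For a literal $x_r$, put $(r,2)$ in $I_1$ and $(r,1)$ in $I_2$. For a literal $\neg x_r$, put $(r,1)$ in $I_1$ and $(r,2)$ in $I_2$. A run passes this test iff it satisfies the clause.

**Example 2 (Permutations).** Let $A=\{\#,a_1,\dots,a_h\}$. One track, the *clock*, has length $3h$. Its positions have *phases* $1,2,3,1,2,3,\dots$ and contents $\#,\emptyset,\#,\#,\emptyset,\#,\dots$. There are $h$ further tracks of length five. The $i$th has content $a_i$ at position 3 and is empty elsewhere. For $f\in[3]$, its position $f+1$ conflicts with every clock position whose phase is not $f$. In addition, the third positions of any two of these $h$ tracks conflict.

On a route, track $i$ enters position 3 in a step that takes the clock into phase 2. It leaves position 3 in the step that next advances the clock. So it is at position 3 exactly while the clock is at one particular position of phase 2. Distinct tracks use distinct such positions, and there are only $h$ of them. Hence the route outputs, up to repeated states,
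$$\#\,a_{\sigma(1)}\,\#\,a_{\sigma(2)}\cdots\#\,a_{\sigma(h)}\,\#$$
for a permutation $\sigma$. Every permutation occurs: let track $\sigma(j)$ make all four of its steps during the $j$th triple of clock positions. With $m$ rounds we obtain $(h!)^m$ different words.

### 4.2 From Schemes to Conjunctions

Given a scheme over $A$, add three propositions to form $Q=A\cup\{\triangleleft,\triangleright,\bullet\}$. Put $\ell=\sum_i\ell_i$.

**Proposition 3.** *From a scheme with $k$ tracks one can construct, in polynomial time, a set $P\supseteq Q$, a conjunction $\Psi$ of $k$ timelines of the form $\top;B;\top$, and a word $L$ over $P-Q$, such that for every word $U$ over $Q$,*
$$\Psi\text{ admits }LU\iff\text{for every valid run }\rho,\ \ \triangleleft;\mathrm{out}(\rho);\triangleright\text{ admits a factor of }U.$$
*If there are no tests, then $|P|=|A|+2\ell+8$, and $L$ has length $O(\ell^2)$ and does not depend on $m$. If also each content has at most one element, then $\Psi$ has size $O(m\ell+k|P|)$.*

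**Proof**: Let $M_i=m\ell_i$. The $i$th timeline consists of $\top$, then *inner* states indexed $0,\dots,M_i+1$, then $\top$. We identify the index $(r-1)\ell_i+p$ with $(r,p)$. Inner state $0$ contains $\triangleleft$, and inner state $M_i+1$ contains $\triangleright$. State $(r,p)$ contains the members of $c(r,i,p)$ and a *label* $\lambda(i,p,r\bmod2)$. The $2\ell$ labels are new propositions.

A *target* is the box $I_1\times\dots\times I_k$ of a test, or one of the four single cells
$$o=(0,\dots,0),\quad o'=(1,\dots,1),\quad e'=(M_1,\dots,M_k),\quad e=(M_1+1,\dots,M_k+1).$$
For each target $I=I_1\times\dots\times I_k$, take a new proposition $q_I$. Add it to each inner state of timeline $i$ whose index is outside $I_i$. We say that a cell contains a proposition if one of its states does. A cell of inner states thus contains $q_I$ iff it lies outside $I$. Put $\alpha=q_e$ and $\beta=q_o$. One last proposition $z$ occurs in no inner state. This completes $P$ and $\Psi$.

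A pair $(x,y)$ of labels from distinct tracks is *forbidden* if their parities differ or their positions conflict. Let $L$ be the concatenation of the words $q_Iz$, for all targets $I$, and the words $\alpha xyx\beta z$, for all forbidden pairs $(x,y)$. The size claims are immediate.

In an interdigitation of $\Psi$, the cells all of whose states are inner form a contiguous stretch $\pi$, and every other cell has union $\top$. If $\pi$ is empty, the corresponding member of $\mathrm{IS}(\Psi)$ admits every word. Otherwise it is equivalent to $\top;B_\pi;\top$, where $B_\pi$ lists the unions along $\pi$. Each run $\rho$ gives one such stretch $\pi(\rho)$, consisting of $o$, the cells of its routes, and $e$. We prove two claims.

*Claim 1. For nonempty $\pi$, either $B_\pi$ admits a factor of $L$, or $B_\pi\le\triangleleft;\mathrm{out}(\rho);\triangleright$ for a valid run $\rho$.*

If $\pi$ misses a target $I$, then $B_\pi$ admits the one-letter word $q_I$. So suppose that $\pi$ meets every target. It then starts at $o$, passes through $o'$ and $e'$, and ends at $e$.

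Suppose that a cell on the part from $o'$ to $e'$ contains a forbidden pair $(x,y)$. Match $\alpha$ with all cells up to and including this one, match $xyx$ with this cell, and match $\beta$ with this cell and all later ones. This shows that $B_\pi$ admits $\alpha xyx\beta$.

Suppose that there is no such cell. At $o'$ all tracks are in round 1. A step raises each round number by at most one, and the parities remain equal, so all tracks change rounds together. The part from $o'$ to $e'$ has no conflicts and is therefore a run $\rho$. The run is valid because $\pi$ meets the box of each test. Every cell before $o'$ contains $\triangleleft$, and every cell after $e'$ contains $\triangleright$. Hence $B_\pi\le\triangleleft;\mathrm{out}(\rho);\triangleright$.

*Claim 2. If $\rho$ is valid, then $B_{\pi(\rho)}$ admits no factor of $L$.*

An admitted factor cannot contain $z$. It cannot be a single letter $q_I$, because $\pi(\rho)$ meets $I$. So it lies within some $\alpha xyx\beta$. Among these letters, $o$ contains only $\alpha$ and $e$ contains only $\beta$. The factor must therefore be all of $\alpha xyx\beta$.

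Fix a witness, and let $J$ be the interval of cells matched with $y$. Adjacent states of a timeline never share a label, so the track of $y$ does not move during $J$. Thus $J$ lies in a single round $r$. No cell of a run contains a forbidden pair, so no cell of $J$ contains $x$. It follows that the cells immediately before and after $J$ are matched with the two occurrences of $x$, and both contain $x$.

These two cells lie in rounds of equal parity. If both lie in round $r$, the track of $x$ has the same index at both, and hence throughout $J$. Then the cells of $J$ contain $x$, a contradiction. Otherwise they are the last cell of round $r-1$ and the first cell of round $r+1$. Then $x$ labels both the last and the first position of its track, which is impossible because every $\ell_i\ge2$. This proves the claim.

Now suppose that $\Psi$ admits $LU$, and let $\rho$ be valid. By (F2) and Lemma 1(b), $B_{\pi(\rho)}$ admits a factor of $LU$. This factor avoids $z$, which is the last letter of $L$, so by Claim 2 it lies in $U$. Intersecting the states of $B_{\pi(\rho)}$ with $Q$ gives $\triangleleft;\mathrm{out}(\rho);\triangleright$, which therefore admits the same factor.

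Conversely, suppose that the condition on the right holds. By Claim 1 and Lemma 1(b), every member of $\mathrm{IS}(\Psi)$ admits $LU$. By (F2), so does $\Psi$. □

## 5. The Size of Least-General Generalizations

A scheme provides one exponential. The next proposition provides the second.

**Proposition 4.** *Consider a scheme without tests in which every output is equivalent to a word, and suppose that $N\ge2$ different words arise. Let $\Psi$ and $L$ be as in Proposition 3, let $R=A\cup\{\triangleleft,\triangleright\}$, and let $\Phi_0=L;R;\bullet;R$. Then every LGG of $\Psi$ and $\Phi_0$ has at least $2^N-2$ timelines.*

**Proof**: Let $C$ consist of the $N$ words $\triangleleft w\triangleright$, where $w$ is one of the output words. By Lemma 1, $\Phi_0$ admits exactly the words $Lu\bullet u'$ with $u,u'$ words over $R$. By Proposition 3, such a word is common to $\Psi$ and $\Phi_0$ iff every member of $C$ is a factor of $u$ or of $u'$.

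A member of $C$ has $\triangleleft$ only at its start and $\triangleright$ only at its end. Occurrences of distinct members are therefore disjoint, and every common word has $|u|+|u'|\ge\sum_{w\in C}|w|$.

For a nonempty proper subset $F$ of $C$, let $u_F$ be the concatenation of its members in some fixed order. The members of $C$ that occur in $u_F$ are exactly those of $F$. Hence
$$W_F=L\,u_F\bullet u_{C-F}$$
is a shortest common word.

Let $\Gamma$ be an LGG. By Lemma 2, each $W_F$ is admitted by a timeline of $\Gamma$. Suppose that one timeline $\Phi$ of $\Gamma$ admits both $W_F$ and $W_G$. It suffices to show that $F=G$.

The timeline $\Phi$ has no empty state and subsumes $\Phi_0$. By Lemma 1(c),
$$\Phi=\Phi';\bullet;\dots;\bullet;\Phi'',$$
where neither $\Phi'$ nor $\Phi''$ mentions $\bullet$. Apply Lemma 1(c) to $\Phi\le W_F$ and to $\Phi\le W_G$. Since $\bullet$ occurs once in each of these words, $\Phi'$ admits $Lu_F$ and $\Phi''$ admits $u_{C-G}$. Thus $\Phi$ admits $Lu_F\bullet u_{C-G}$.

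Since $\Phi$ subsumes both inputs, this last word is common. So $F\cup(C-G)=C$, that is, $G\subseteq F$. By symmetry, $F=G$. □

We can now prove Conjecture 18 of FGS.

**Theorem 5.** *Over a set of 23 propositions, there are a fixed timeline $\Phi_0$ and, for each $m\ge1$, a conjunction $\Psi_m$ of two timelines of size $O(m)$, such that every LGG of $\Psi_m$ and $\Phi_0$ has at least $2^{2^m}-2$ timelines.*

**Proof**: Use Example 1 with $A=\{a,b,\#\}$, no tests, and $2m$ rounds that alternate between the switches $(a,b)$ and $(\#,\#)$. The outputs are equivalent to the $2^m$ words
$$(ab)^{1+x_1}\#\cdots(ab)^{1+x_m}\#,\qquad x\in\{0,1\}^m.$$
Here $\ell=6$, so $|P|=3+12+8=23$. The word $L$, and hence $\Phi_0$, does not depend on $m$. Apply Proposition 4. □

More timelines give a still larger LGG. Let $g(n,k)$ be the maximum size of a smallest LGG of two formulas that have total size at most $n$ and at most $k$ timelines each.

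**Theorem 6.** *For all sufficiently large $n$, and uniformly for $2\le k\le n$,*
$$\log\log g(n,k)=\Theta(n\log k).$$
*In particular, the unrestricted worst case is $2^{2^{\Theta(n\log n)}}$. Over any fixed set of at least 23 propositions it is $2^{2^{\Theta(n)}}$.*

**Proof**: We begin with the upper bounds. An interdigitation is determined by listing the coordinates it increments, step by step, and marking the last increment of each step. So $j$ timelines with at most $t$ states in total have at most $(2j)^t$ interdigitations.

It follows that $\mathrm{IS}(\Psi_1)\cup\mathrm{IS}(\Psi_2)$ has $N\le2(2k)^n$ members, each with at most $n$ states. The LGG in (F3) then has at most $(2N)^{nN}$ timelines, each of size at most $(n+1)nN$. This gives $\log\log g(n,k)=O(n\log k)$. Over a fixed $P$ we also have $N\le2^{|P|n+1}$, which gives the bound $2^{2^{O(n)}}$.

Theorem 5 supplies the lower bounds for $k=2$ and for fixed $P$. For $k\ge3$, apply Proposition 4 to Example 2 with
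$$h=\min\{k-1,\lfloor\varepsilon\sqrt n\rfloor\},\qquad m=\lfloor\varepsilon n/h\rfloor.$$
The conjunction has $h+1\le k$ timelines. The two inputs have size $O(mh+h^2)$, which is at most $n$ for a small absolute constant $\varepsilon>0$. For large $n$ we have $h\ge2$, $hm=\Omega(n)$, and $\log h=\Omega(\log k)$. The number of output words is therefore $(h!)^m\ge h^{hm/2}=k^{\Omega(n)}$. □

By (F5), two formulas always have a syntactic LGG of singly exponential size. Theorem 5 thus establishes the exponential gap between syntactic and semantic generalization that FGS left open.

## 6. Recognizing Least-General Generalizations

A large LGG does not by itself make recognition hard, because the candidate is part of the input. We need inputs whose LGG is a small, known formula exactly when a hard problem has no solution.

### 6.1 A Small Candidate

For a timeline $\Phi_0=s_1;\dots;s_r$, define
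$$\Delta(\Phi_0)=\bigwedge_{i=1}^r\,(s_1;\dots;s_i;\emptyset;s_i;\dots;s_r).$$

**Proposition 7.** *Let $\Sigma$ consist of a timeline $\Phi_0$ and finitely many formulas whose timelines all have the form $\top;B;\top$. Then $\Delta(\Phi_0)$ is an LGG of $\Sigma$ iff $\Sigma$ has no common word. If the members of $\Sigma$ are timelines, the same holds for syntactic LGGs.*

**Proof**: Write $\Delta=\Delta(\Phi_0)$. Each timeline of $\Delta$ subsumes $\Phi_0$ by Lemma 1(a). It has the factor $\emptyset$, so it subsumes every $\top;B;\top$ by Lemma 1(b). Thus $\Delta$ generalizes $\Sigma$, both semantically and syntactically.

Suppose that there is no common word, and let $\Phi$ be a timeline that subsumes every member of $\Sigma$. By Lemma 1(d), some state $t_j$ of $\Phi$ is empty. A witness for $\Phi_0\le\Phi$ passes through some cell $(i,j)$. At that point, match the two additional states $\emptyset;s_i$ with $t_j$, and then continue as before. This shows that $\Phi$ subsumes the $i$th timeline of $\Delta$. Hence $\Delta\le_{\rm syn}\Gamma$ for every generalization $\Gamma$ of $\Sigma$, and $\Delta$ is least in both senses.

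Suppose that $W$ is a common word. We have $\top;\emptyset;\top\le\Delta$ and $\top;\emptyset;\top\not\le W$, so $\Delta\not\le W$. But $W$ generalizes $\Sigma$, and it does so syntactically when the members of $\Sigma$ are timelines. Hence $\Delta$ is not least. □

### 6.2 Encoding Satisfiability

A *monotone instance* has one Boolean variable for each $v=v_1\cdots v_d\in\{0,1\}^d$, and a nonempty set of clauses named by bit strings of a common length. Each clause $c$ has a sign $\mathrm{sg}(c)\in\{0,1\}$. It is satisfied when one of its variables takes the value $\mathrm{sg}(c)$. Each variable $v$ has a list $c_{v,1},\dots,c_{v,D}$ of the clauses that contain it. We pad these lists to a common length with a string that names no clause.

Let $A_0=\{a,b,\#,*\}$. Put $\langle0\rangle=ab$ and $\langle1\rangle=abab$. For a bit string $c=x_1\cdots x_t$, put $\mathrm{code}(c)=\langle x_1\rangle\#\cdots\langle x_t\rangle\#$. For each variable $v$ and clause $c$, define
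$$\begin{aligned}
E_v^0&=*;\mathrm{code}(c_{v,1});*;\dots;*;\mathrm{code}(c_{v,D});*;\{a,b\},\\
F_c^0&=A_0;*;\mathrm{code}(c);*;A_0;*;\langle\mathrm{sg}(c)\rangle .
\end{aligned}$$
A word admitted by $E_v^0$ is a record that lists the clauses of $v$ and ends in a freely chosen value. The timeline $F_c^0$ asks for a record that lists $c$ and has the value that $c$ needs.

We arrange the records as the leaves of a binary tree. Take new propositions $\gamma_1,\dots,\gamma_d$, and let $A_j=A_{j-1}\cup\{\gamma_j\}$. With exponents on parentheses denoting repetition, define
$$\begin{aligned}
E_v^j&=(A_{j-1};\gamma_j)^{1+v_j};\ E_v^{j-1};\ (\gamma_j;A_{j-1})^{2-v_j},\\
F_c^j&=A_j;\gamma_j;\ F_c^{j-1};\ \gamma_j;A_j .
\end{aligned}$$
The timeline $E_v^d$ constrains the leaf with address $v$, whereas $F_c^d$ may choose any leaf.

**Lemma 8.** *A monotone instance is satisfiable iff the timelines $E_v^d$, for all variables $v$, and $F_c^d$, for all clauses $c$, have a common word. Every such word is over $A_d$.*

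### 6.3 The Semantic Problem

**Theorem 9.** *Deciding whether a formula is an LGG of two AMA formulas is coNEXP-complete. Hardness holds when one of the two is a single timeline and the other is a conjunction of two timelines.*

**Proof**: Membership is (F4). For hardness we use square tiling. An instance consists of a finite set $T$ of tiles, horizontal and vertical compatibility relations, a corner tile, and an integer $K$ in binary. Deciding whether the $K\times K$ square has a compatible tiling with the given tile in its first corner is NEXP-complete (Papadimitriou, 1994; see also van Emde Boas, 1997).

*A monotone instance.* Take a variable for each pair of a location and a tile. Clauses of sign 1 say that each location has a tile and that the corner has the given tile. Clauses of sign 0 exclude two tiles at one location and incompatible tiles at adjacent locations. This instance is satisfiable iff a tiling exists.

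Each variable occurs in $O(|T|)$ clauses. Variables and clauses have names of polynomial length, and unused variable names are treated as variables that occur in no clause. In polynomial time we can compute the list of a variable, decide whether a string names a clause, and find the sign of a clause.

*A single family of timelines.* Add a proposition $\gamma$ and let $A=A_d\cup\{\gamma\}$. For a bit $f$, a variable $v$, and a clause $c$, put
$$J_{f,v,c}=(A_d;\gamma)^{1+f};\ E_v^d;\ \gamma;\ F_c^d;\ (\gamma;A_d)^{2-f}.$$
By Lemma 1, this timeline admits exactly the words $w_0\gamma w_1\gamma w_2\gamma w_3\gamma w_4$ in which all $w_i$ are words over $A_d$, $E_v^d$ admits $w_{1+f}$, and $F_c^d$ admits $w_{2+f}$.

In a common word of all the $J_{f,v,c}$, the part $w_2$ is admitted by every $E_v^d$ (take $f=1$) and by every $F_c^d$ (take $f=0$). Conversely, five copies of a common word of the $E_v^d$ and $F_c^d$, separated by $\gamma$, form a common word of the $J_{f,v,c}$. By Lemma 8, the $J_{f,v,c}$ have a common word iff a tiling exists.

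*A scheme for this family.* Up to repeated states, all the $J_{f,v,c}$ are outputs of one sequence of polynomially many switches. Each repeated pair in the definitions of $J_{f,v,c}$ and $E_v^j$ is a switch, with bit $f$, $1-f$, $v_j$, or $1-v_j$. Each occurrence of $\langle0\rangle$ or $\langle1\rangle$ is a switch $(a,b)$. Each remaining state $S$ is a switch $(S,S)$, whose bit is irrelevant.

Let $X$ be the set of bit vectors that set these switches as prescribed by some triple $(f,v,c)$. The triple can be read from the vector, and the other relevant bits can then be checked in polynomial time. So we can construct a circuit for $X$ in polynomial time. By introducing a variable for each gate (Tseitin, 1968), we obtain a CNF formula $\theta(x,y)$ such that $x\in X$ iff $\theta(x,y)$ holds for some $y$.

Append a switch $(A_d,A_d)$ for each variable in $y$. Every $J_{f,v,c}$ ends in $A_d$, so this only repeats its last state. Express the clauses of $\theta$ by tests, as in Example 1. The outputs of valid runs are now, up to equivalence, exactly the $J_{f,v,c}$.

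*The reduction.* Obtain $\Psi$ and $L$ from Proposition 3, and let $\Phi_0=L;\triangleleft;A;\triangleright$. The words admitted by $\Phi_0$ are $L\triangleleft u\triangleright$, with $u$ a word over $A$. A factor of $\triangleleft u\triangleright$ admitted by $\triangleleft;J_{f,v,c};\triangleright$ must start with $\triangleleft$ and end with $\triangleright$. By Lemma 1(c), such a factor exists iff $J_{f,v,c}$ admits $u$.

Thus $\Psi$ and $\Phi_0$ have a common word iff a tiling exists. By Proposition 7, $\Delta(\Phi_0)$ is an LGG of $\Psi$ and $\Phi_0$ iff no tiling exists. All three formulas are computable in polynomial time. □

The same instances show that small LGGs can be hard to compute.

**Proposition 10.** *No algorithm computes an LGG of two AMA formulas in time polynomial in the size of the inputs plus the size of their smallest LGG.*

**Proof**: Suppose that there is such an algorithm. Run it on the formulas $\Psi$ and $\Phi_0$ above, allowing the time that would suffice if $\Delta(\Phi_0)$ were an LGG. If it does not halt, then $\Delta(\Phi_0)$ is not an LGG, and a tiling exists. If it returns $\Gamma$, then a tiling exists iff $\Gamma$ admits a word. By Lemmas 2 and 1(d), this holds iff some timeline of $\Gamma$ has no empty state. We have decided an NEXP-complete problem in polynomial time, contrary to the time hierarchy theorem. □

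### 6.4 Timeline Inputs and the Syntactic Problem

**Theorem 11.** *The following problems are coNP-complete:*

1. *recognizing an LGG, or a syntactic LGG, of a finite set of timelines;*
2. *recognizing a syntactic LGG of two AMA formulas.*

**Proof**: The upper bounds are noted by FGS, and we recall the reason. In each case, (F1) lets us check in polynomial time that the candidate $\Delta$ generalizes the inputs. For a set $\Sigma$ of timelines, (F2) and (F3) show that $\Delta$ fails to be semantically least iff $B\not\le\Phi$ for some $B\in\mathrm{IS}(\Delta)$ and $\Phi\in\mathrm{IG}(\Sigma)$. The candidate fails to be syntactically least iff some timeline listed in (F5) subsumes no timeline of $\Delta$. These certificates have polynomial size.

For the first lower bound, start from a CNF formula. Give each variable $x$ a partner $x'$, replace $\neg x$ by $x'$, and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$. After padding, this is an equisatisfiable monotone instance of polynomial size. Let $\Sigma$ consist of $\Phi_0=\triangleleft;A_d;\triangleright$ and the timelines $\top;\triangleleft;B;\triangleright;\top$, where $B$ ranges over all $E_v^d$ and $F_c^d$. By Lemmas 1 and 8, $\Sigma$ has a common word iff the formula is satisfiable. Apply Proposition 7.

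For the second, take a CNF formula over $x_1,\dots,x_m$ whose clauses are nonempty and repeat no variable. Use propositions $a_i,t_i,f_i,b_i$. Let $\Phi_1$ be the concatenation of the blocks $\{a_i,t_i\};\{f_i,b_i\}$, and let $\Phi_2$ be the concatenation of the blocks $\{a_i,f_i\};\{t_i,b_i\}$. A member of $\mathrm{IG}(\{\Phi_1,\Phi_2\})$ has no empty state exactly when its path keeps the two timelines in corresponding blocks. These members are the words that choose $a_it_ib_i$, $a_if_ib_i$, or $a_ib_i$ for each $i$.

Let $\Delta$ be the conjunction of the following timelines:

- $\top;\emptyset;\top$;
- $\top;a_i;b_i;\top$, for each $i$;
- $\top;y_1;\top;\dots;y_j;\top$, for each clause, where the $y$'s follow its literals in order of variable index, with $f_i$ for $x_i$ and $t_i$ for $\neg x_i$.

A member of $\mathrm{IG}(\{\Phi_1,\Phi_2\})$ subsumes no timeline of $\Delta$ iff it has no empty state, chooses $t_i$ or $f_i$ for every $i$, and falsifies no clause.

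Now $\Delta$ syntactically generalizes $\Phi_1\wedge\Delta$ and $\Phi_2\wedge\Delta$. In (F5), any choice that involves a timeline of $\Delta$ yields only timelines that subsume it. So $\Delta$ is a syntactic LGG of these two formulas iff the CNF formula is unsatisfiable. □

## 7. Related Work

We first describe what we take from earlier work on AMA, and then turn to neighboring languages and to words.

**Generalization in AMA.** To our knowledge, the bounds of FGS had not been improved. Our upper bounds are theirs, or follow by counting the output of their algorithm. Three of our devices also originate with them. Their coNP-hardness proof pads timelines with $\top$ and reads interdigitations as truth assignments. Their Lemma 16 uses a timeline of complemented states, which we adapt in Lemma 2. The blocks in the second part of Theorem 11 are the $2\times2$ case of the construction for their Theorem 17. The main new ingredient is Proposition 3, in which one input controls which interdigitations of the other input matter.

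**Generalization in other languages.** Jung, Lutz, and Wolter (2020) study the verification of LGGs in description logics, with results ranging from coNP-completeness to undecidability. Ten Cate, Dalmau, Funk, and Lutz (2023) study most specific fittings for conjunctive queries. Jung, Ryzhikov, Wolter, and Zakharyaschev (2024) and Ryzhikov, Wolter, and Zakharyaschev (2026) treat temporal queries built from conjunction, "next," and "eventually." The latter paper proves that verifying a unique most specific fitting path query is coNP-complete. These temporal results concern different operators, and their inputs are explicit data examples. Our second exponential depends on an input that stands for exponentially many examples.

**Words and automata.** The common-word problem for explicitly listed timelines is a relative of intersection for chain regular expressions (Martens, Neven, & Schwentick, 2009) and of finding a center curve under the discrete Fréchet distance (Buchin et al., 2019). Recursively defined words over a growing alphabet, as in Section 6.2, are familiar from lower bounds for partially ordered automata (Masopust & Krötzsch, 2021). The exchange of halves in Proposition 4 is a fooling-set argument (Birget, 1992).

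Buzzega, Conte, Kobayashi, Kurita, and Punzi (2025) prove that it is NP-complete to decide whether a list of maximal common subsequences of many strings omits one. This is the closest analogue we know of the first part of Theorem 11. They also give an account of the standard time-limit argument used in Proposition 10.

## 8. Conclusion

The doubly exponential cost of the semantic LGG algorithm of FGS is unavoidable, and it appears as soon as one input contains two timelines. The problem remains intractable when the answer is small. Table 1 collects the results.

| Problem | FGS | This paper |
|---|---|---|
| Smallest LGG of two formulas | between singly and doubly exponential | $2^{k^{\Theta(n)}}$ for $2\le k\le n$ |
| Recognizing an LGG of two formulas | coNP-hard, in coNEXP | coNEXP-complete |
| Recognizing a syntactic LGG of two formulas | in coNP | coNP-complete |
| Recognizing an LGG of a set of timelines | in coNP | coNP-complete |

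Table 1: Worst-case bounds. Here $n$ is the input size and $k$ bounds the number of timelines in each formula.

The doubly exponential bound concerns the generalization of given definitions. A learner that starts from individual examples, as the implemented system of FGS does, has timelines as its inputs and always has a singly exponential LGG.

Two restricted cases remain open. Theorem 9 uses a growing set of propositions, so it does not settle recognition over a fixed set. The first part of Theorem 11 uses a growing number of inputs, so it does not settle recognition for exactly two timelines.

## Appendix A. Omitted Proofs

**Proof of Lemma 1**: We use (F1) throughout.

(a) Match both copies of a repeated state with the original. For the second statement, join the two witnesses by a diagonal step.

(b) The states of $\Phi$ matched with states of $B$ form a factor, and the witness restricts to this factor. Conversely, extend a witness for a factor by matching the first $\top$ with all states up to and including the first state of the factor. Treat the last $\top$ symmetrically.

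(c) No nonempty state is a subset of two disjoint states. So the step of a witness that passes from $B$ to $B'$ also advances in $\Phi$. Cut $\Phi$ there. The converse is (a).

(d) The statement about a state is immediate, and the statement about a word follows from it by (c). An empty state cannot be matched with a letter. If no state is empty, choose one proposition from each state and merge adjacent repetitions to obtain an admitted word. □

**Proof of Lemma 2**: Write $W=w_1\cdots w_r$, and let
$$\overline W=\top;(P-\{w_1\});\top;\dots;\top;(P-\{w_r\});\top .$$
For a timeline $\Phi=t_1;\dots;t_s$, we have $\overline W\le\Phi$ iff there is a nondecreasing $f:[r]\to[s]$ with $w_i\notin t_{f(i)}$ for all $i$. Indeed, given a witness, let $t_{f(i)}$ be a state matched with $P-\{w_i\}$. Given $f$, use the copies of $\top$ to join these matches into a witness.

Every nondecreasing map from $[r]$ to itself has a fixed point, so $\overline W\not\le W$. Since $\Gamma\le W$, some timeline $\Phi=t_1;\dots;t_s$ of $\Gamma$ does not subsume $\overline W$.

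Put $f(0)=1$. Let $f(i)$ be the least $j$ with $f(i-1)\le j\le s$ and $w_i\notin t_j$, or $s+1$ if there is none. Because $\overline W\not\le\Phi$, we have $f(r)=s+1$. The possibly empty intervals $\{j: f(i-1)\le j<f(i)\}$ therefore partition $[s]$, and every state in the $i$th interval contains $w_i$.

Choose $w_i$ from each state in the $i$th interval and merge adjacent repetitions. The resulting word is admitted by $\Phi$, and hence by $\Gamma$. If an interval were empty, this word would be shorter than $W$. So no interval is empty, and the word is $W$. □

**Proof of Lemma 8**: We begin at level 0. By Lemma 1, $E_v^0$ admits exactly the *records*
$$*\,\mathrm{code}(c_{v,1})*\cdots*\mathrm{code}(c_{v,D})*y,$$
where $y$ is a word over $\{a,b\}$.

By Lemma 1(c), $F_c^0$ admits exactly the words $w\,\mathrm{code}(c)\,w'\langle\mathrm{sg}(c)\rangle$ over $A_0$ in which $w$ ends with $*$ and $w'$ begins and ends with $*$. Either of $w,w'$ may be the single letter $*$, since a witness may match one letter with several states. Codes contain no $*$, and distinct names have distinct codes. Hence $F_c^0$ admits a record for $v$ iff $c$ is in the list of $v$ and $y=\langle\mathrm{sg}(c)\rangle$.

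Call any word over $A_0$ a *$0$-tree*, and regard it as its own only leaf. A *$j$-tree* is a word
$$w_0\,\gamma_j\,w_1\,\gamma_j\,w_2\,\gamma_j\,w_3,\tag{1}$$
where all $w_i$ are words over $A_{j-1}$ and $w_1,w_2$ are $(j-1)$-trees. Its leaf with address $v_1\cdots v_j$ is the leaf of $w_{1+v_j}$ with address $v_1\cdots v_{j-1}$.

The timeline $E_v^j$ has three states equal to $\gamma_j$, and no other state mentions $\gamma_j$. By Lemma 1, it admits exactly the words of shape (1), with all $w_i$ over $A_{j-1}$, for which $E_v^{j-1}$ admits $w_{1+v_j}$. A word has at most one decomposition of this shape. Induction on $j$ now gives the following, for any fixed $v_{j+1},\dots,v_d$. A word is admitted by $E_v^j$ for all choices of $v_1,\dots,v_j$ iff it is a $j$-tree whose leaf at each address $v_1\cdots v_j$ is a record for the corresponding $v$.

Again by Lemma 1(c), $F_c^j$ admits a word over $A_j$ iff that word has a factor $\gamma_jw\gamma_j$ with $w$ admitted by $F_c^{j-1}$. Such a $w$ contains no $\gamma_j$, so in (1) it must be $w_1$ or $w_2$. By induction, $F_c^j$ admits a $j$-tree iff $F_c^0$ admits one of its leaves.

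The common words are thus the $d$-trees whose leaves are records, with values $y_v$, such that each clause $c$ contains a variable $v$ with $y_v=\langle\mathrm{sg}(c)\rangle$. A satisfying assignment $\tau$ gives such a tree: take $y_v=\langle\tau(v)\rangle$ and let every $w_0$ and $w_3$ be the word $a$. Conversely, given such a tree, assign 1 to $v$ if $y_v=\langle1\rangle$ and 0 otherwise. This assignment satisfies every clause. □
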